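\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\title{Sharp Stability Margins of Infinite-dimensional Sampled-data Systems\\ in Terms of the Overshoot of the Perturbed Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a perturbation $D$ of the generator $A$ a stable sampled-data system is guaranteed to tolerate, as a function of the overshoot $M$ of the perturbed plant. The control and feedback operators are bounded and the sampling period is fixed. The nominal and perturbed plants are assumed to decay at a given exponential rate, possibly after a fixed smoothing feedback is added. Without analyticity, a relative bound of order $(\log M)/M$ is tolerated, and a Hilbert space example shows that this order is optimal. If $D$ is measured by the supremum of $\|D(\lambda I-A)^{-1}\|$ on a half-plane, the optimal order over all Banach spaces is $(\log M)^{-1/2}$, while on spaces of nontrivial type the margin is independent of $M$. For every Banach space $Z$ of trivial type, the order $(\log M)^{-1/2}$ is attained on $L^2(\mathbb R,Z)$ by finite-rank perturbations that destabilize the sampled-data loop but neither the plant nor the continuous-time loop.
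\end{abstract}

\section{Introduction}
This paper concerns the size of the perturbations that an exponentially stable sampled-data system can withstand. For infinite-dimensional systems, the effect of sampling on a stabilizing feedback was examined in \cite{RT,LRT}, and the effect of unbounded perturbations of the generator in \cite{WY,W}. The latter results are qualitative, and they rest on the closeness of the nominal and perturbed semigroups in operator norm. We ask how far robustness extends when this closeness is lost.

Let $A$ generate a strongly continuous semigroup $T(t)$ on a complex Banach space $X$, and let $X_1$ be $\dom(A)$ with the graph norm. Let $B=B_0F\in\mathcal L(X)$ be the product of a bounded input operator and a bounded feedback operator. For a sampling period $\tau>0$ and a perturbation $D\in\mathcal L(X_1,X)$, consider
\begin{equation}\label{eq:sys}
\dot x(t)=(A+D)x(t)+Bx(k\tau),\quad k\tau\le t<(k+1)\tau,\ k\in\mathbb Z_+;\qquad x(0)=x^0 .
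\end{equation}
The nominal system is the case $D=0$. When $A+D$, with domain $\dom(A)$, generates a semigroup $T_D(t)$, the solution is
\[
x(k\tau+t)=\big(T_D(t)+S_D(t)B\big)x(k\tau)\quad(0\le t\le\tau),\qquad S_D(t):=\int_0^tT_D(s)\,ds .
\]

\begin{definition}[Exponential stability]
The system \eqref{eq:sys} is \emph{exponentially stable with decay rate greater than $\omega$} if, for some $C$ and some $\widetilde\omega>\omega$, all solutions satisfy $\|x(t)\|\le Ce^{-\widetilde\omega t}\|x^0\|$ for $t\ge0$.
\end{definition}

Wakaiki and Yamamoto \cite[Theorems 1.2 and 1.3]{WY} proved that this property passes from the nominal to the perturbed system in two cases. In the first, $D$ satisfies the Miyadera--Voigt condition
\begin{equation}\label{eq:MV}
\int_0^{t_0}\|DT(s)x\|\,ds\le q\|x\|\qquad\forall x\in\dom(A)
\end{equation}
with small $q$. In the second, $T(t)$ is analytic and $\|Dx\|\le\alpha\|Ax\|+\beta\|x\|$ with small $\alpha,\beta$. Their Example 4.4 shows that, without analyticity, a perturbation of the second kind may destabilize the plant itself. That obstruction is unrelated to sampling. We exclude it by assuming that the perturbed plant still decays, and we keep track of its transient growth.

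\begin{assumption}\label{as}
The numbers $\omega_1>\omega\ge0$ and the operator $K\in\mathcal L(X,X_1)$ satisfy:
\begin{itemize}
\item[(A1)] The nominal system is exponentially stable with decay rate greater than $\omega$.
\item[(A2)] $\|T_K(t)\|\le M_0e^{-\omega_1t}$ for some $M_0$ and all $t\ge0$.
\end{itemize}
\end{assumption}

\begin{definition}[Overshoot]
Let $M\ge2$. A perturbation $D\in\mathcal L(X_1,X)$ has \emph{overshoot at most $M$} if $A+D$ is a generator and $\|T_{K+D}(t)\|\le Me^{-\omega_1t}$ for all $t\ge0$.
\end{definition}

If $T(t)$ decays at a rate greater than $\omega$, one can take $K=0$. The operator $K$ serves only to cover other plants. For compact $B$, suitable $K$ and $\omega_1$ exist whenever (A1) holds; see Section~2.

The first pair of theorems identifies what replaces analyticity.

\begin{theorem}\label{thm:rel}
Under Assumption~\ref{as}, there is $c>0$ with the following property. If $M\ge2$, $D$ has overshoot at most $M$, and
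\[
\|Dx\|\le c\,\frac{\log M}{M}\,\|Ax\|+c\|x\|\qquad\forall x\in\dom(A),
\]
then \eqref{eq:sys} is exponentially stable with decay rate greater than $\omega$.
\end{theorem}

We call $(A,B)$ a \emph{damped pair} if $\|T(t)\|=e^{-t}$ and $BT(t)B=0$ for all $t\ge0$. A damped pair satisfies Assumption~\ref{as} for every $\tau>0$, with $\omega=0$, $\omega_1=1/2$ and $K=0$, and we always use these values for it. We say that $D$ is \emph{destabilizing} if \eqref{eq:sys} has a solution with $x(k\tau)=2^kx^0\ne0$ for all $k$.

\begin{theorem}\label{thm:relsharp}
There is a damped pair on a Hilbert space with the following property. For every $\tau>0$ there is $C$ such that, for all large $M$, some destabilizing finite-rank $D\in\mathcal L(X)$ has overshoot at most $M$ and satisfies
\[
\|Dx\|\le C\,\frac{\log M}{M}\,\|Ax\|\qquad\forall x\in\dom(A).
\]
Given any function $h(M)\to\infty$, one can take $B$ of rank one, provided that $C$ is replaced by $h(M)$ and $M$ is restricted to a suitable sequence tending to infinity.
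\end{theorem}

The second pair of theorems concerns the weakening of \eqref{eq:MV}. Fix a number $a$ above the growth bound of $T(t)$, with $a=0$ for damped pairs, and set
\[
\rho(D):=\sup_{\re\lambda\ge a}\|DR(\lambda,A)\| .
\]
This quantity is familiar from generation theorems \cite{KW} and from continuous-time stability radii \cite{PT,CLMR}. Taking Laplace transforms shows that \eqref{eq:MV} implies $\rho(D)\le Cq$.

\begin{theorem}\label{thm:res}
Under Assumption~\ref{as}, there is $c>0$ with the following property. Let $M\ge2$ and let $D$ have overshoot at most $M$. Then \eqref{eq:sys} is exponentially stable with decay rate greater than $\omega$ in each of the following cases:
\begin{itemize}
\item[(a)] $\rho(D)\le c/\sqrt{\log M}$;
\item[(b)] $X$ has nontrivial type and $\rho(D)\le c$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:ressharp}
Let $Z$ be any Banach space of trivial type. There is a damped pair on $X=L^2(\mathbb R,Z)$ with the following property. For every $\tau>0$ there is $C$ such that, for all large $M$, some destabilizing finite-rank $D\in\mathcal L(X)$ satisfies
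\begin{gather}
\|T_D(t)\|\le Me^{-t/2},\qquad\|T_{D+B}(t)\|\le Me^{-t/2}\qquad\forall t\ge0,\label{eq:both}\\
\rho(D)\le\sup_{\|x\|=\|x^*\|=1}\int_0^\infty|x^*(DT(s)x)|\,ds\le\frac{C}{\sqrt{\log M}} .\label{eq:weak}
\end{gather}
Given any function $h(M)\to\infty$, one can take $B$ of rank one, provided that $C$ is replaced by $h(M)$.
\end{theorem}

By \eqref{eq:both}, the perturbed plant is stable, and so is the continuous-time loop $\dot x=(A+D+B)x$. The instability is therefore created by sampling. By \eqref{eq:weak}, Theorem 1.2 of \cite{WY} becomes false if \eqref{eq:MV} is required only weakly, even for one input, one output, and such perturbations. Theorems~\ref{thm:res} and \ref{thm:ressharp} also give a characterization. The threshold for $\rho(D)$ can be taken independent of $M$, for every system on $L^2(\mathbb R,Z)$ satisfying Assumption~\ref{as}, if and only if $Z$ has nontrivial type.

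The variation of parameter formula behind the Trotter--Kato theorem, combined with Proposition~\ref{prop:red} below, would give the threshold $c/M$ in Theorems~\ref{thm:rel} and \ref{thm:res}. Our contribution is the exact dependence on $M$. To obtain it we estimate integrated semigroups by the contour method of Newman and Korevaar \cite{N,Ko}, which is used for decay rates in \cite{BD}. The use of Fourier type in semigroup stability goes back to Wrobel \cite{Wr} and Weis and Wrobel \cite{WW}. Jordan blocks placed at increasing frequencies, as in Theorem~\ref{thm:relsharp}, go back to Zabczyk \cite{Z}.

Theorem~\ref{thm:ressharp} is an aliasing effect. It is known that ideal sampling is unbounded on $L^2$ \cite{CF} and that the aliasing series of a transfer function can diverge \cite{BMMF}. Aliasing series of the resolvent of a fixed generator are studied in \cite{Ca}. The examples of \cite{RT} concern a fixed plant under fast sampling. Here the sampling period is fixed, the nominal sampled-data system is stable, and the perturbation tends to zero.

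Section~2 collects the tools. Theorems~\ref{thm:rel} and \ref{thm:relsharp} are proved in Section~3, and Theorems~\ref{thm:res} and \ref{thm:ressharp} in Section~4. Section~5 gives an example on $L^1(\mathbb R)$ and an example in which sampling improves robustness.

\paragraph{Notation and terminology.}
We write $\mathbb Z_+=\{0,1,\dots\}$, $R(\lambda,A)=(\lambda I-A)^{-1}$, and $\mu_n:=-1+in$. The semigroup generated by $G$ is also written $e^{tG}$, and operator-valued integrals are understood strongly. The Fourier transform is $\mathcal Fv(s)=\int_{\mathbb R}e^{-isr}v(r)\,dr$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized measure, and $\widehat x(n)$ denotes a Fourier coefficient. The positive constants $c,C$ may change from line to line and never depend on $D$ or $M$.

A Banach space has \emph{nontrivial type} if it has Rademacher type $p$ for some $p>1$, and \emph{trivial type} otherwise. The spaces $L^p$, $1<p<\infty$, have nontrivial type, and so does $L^2(\mathbb R,Z)$ whenever $Z$ does. The spaces $\ell^1$ and $c_0$ have trivial type. We use two theorems.
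\begin{itemize}
\item (Bourgain \cite{B}; see \cite[Section 13.1]{HNVW}.) If $X$ has nontrivial type, then $\mathcal F$ is bounded from $L^p(\mathbb R,X)$ to $L^{p/(p-1)}(\mathbb R,X)$ for some $p\in(1,2]$.
\item (Pisier; see \cite[Chapter 13]{DJT}.) If $Z$ has trivial type, then for every $m$ there are unit vectors $z_1,\dots,z_m\in Z$ with
\begin{equation}\label{eq:l1}
\Big\|\sum_ja_jz_j\Big\|\ge\frac12\sum_j|a_j|\qquad\forall a_1,\dots,a_m\in\mathbb C .
\end{equation}
\end{itemize}

\section{Preliminaries}
Put $\Delta_D:=T_D(\tau)+S_D(\tau)B$, so that $x(k\tau)=\Delta_D^kx^0$. We first justify two statements made above.

Suppose that (A1) holds and $B$ is compact. Then $T(\tau)-\Delta_0$ is compact, so the essential growth bound of $T(t)$ is less than $-\omega$. By \cite[Theorem V.3.1]{EN}, there is a finite-rank projection $\Pi\in\mathcal L(X,X_1)$ commuting with $T(t)$ such that $T(t)(I-\Pi)$ decays at a rate $\omega_1>\omega$. A large negative multiple $K$ of $\Pi$ then satisfies (A2).

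For a damped pair, every term of $\Delta_0^k$ that contains $B$ twice vanishes. Hence $\|\Delta_0^k\|\le C(1+k)e^{-k\tau}$, which gives (A1) with $\omega=0$.

\subsection{Reduction to integrated semigroups}
Under Assumption~\ref{as}, set $G:=A+K+\omega_1I$, $\delta:=(\omega_1-\omega)/2$, and
\begin{equation}\label{eq:V}
V(t):=\int_0^t\big(e^{s(G+D)}-e^{sG}\big)\,ds,\qquad d(D):=\sup_{t\ge0}e^{-\delta t}\|V(t)\| .
\end{equation}

\begin{proposition}\label{prop:red}
Under Assumption~\ref{as}, there is $\epsilon>0$ such that \eqref{eq:sys} is exponentially stable with decay rate greater than $\omega$ whenever $D$ has finite overshoot, $\|D\|_{\mathcal L(X_1,X)}\le\epsilon$, and $d(D)\le\epsilon$.
\end{proposition}
\begin{proof}
Choose $\omega_2\in(\omega,\omega_1-\delta)$ such that the nominal system has decay rate greater than $\omega_2$. Let $\mathcal X$ be the Banach space of continuous functions $x:[0,\infty)\to X$ with finite norm $\sup_te^{\omega_2t}\|x(t)\|$. Write $[s]:=\tau\lfloor s/\tau\rfloor$ and define
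\[
(\Lambda_Dx)(t):=\int_0^tT_{K+D}(t-s)\big(Bx([s])-Kx(s)\big)\,ds .
\]
Since $D$ has finite overshoot, $\Lambda_D\in\mathcal L(\mathcal X)$ and $T_{K+D}(\cdot)x^0\in\mathcal X$. Since $K$ is bounded, a continuous function $x$ is the solution of \eqref{eq:sys} if and only if $x=T_{K+D}(\cdot)x^0+\Lambda_Dx$. It therefore suffices to show that $I-\Lambda_D$ is invertible on $\mathcal X$.

The operator $I-\Lambda_0$ is injective, because the nominal solution with $x^0=0$ vanishes. Given $g\in\mathcal X$, let $y$ be the mild solution of
\[
\dot y(t)=Ay(t)+By([t])+Bg([t])-Kg(t),\qquad y(0)=0 .
\]
Then $y((k+1)\tau)=\Delta_0y(k\tau)+O(e^{-\omega_2k\tau})$, so $y\in\mathcal X$ by the choice of $\omega_2$. Moreover $y=\Lambda_0(y+g)$, that is, $(I-\Lambda_0)(y+g)=g$. Thus $I-\Lambda_0$ is invertible.

Let $\epsilon\le1$ and $E(t):=T_{K+D}(t)-T_K(t)=e^{-\omega_1t}V'(t)$. Integration by parts gives
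\begin{equation}\label{eq:E1}
\Big\|\int_r^{r'}E(s)\,ds\Big\|\le C\epsilon e^{-(\omega_1-\delta)r'}\qquad(0\le r\le r'\le r+\tau).
\end{equation}
Since $K$ maps into $\dom(A)$,
\[
e^{\omega_1t}E(t)K=V(t)(G+D)K+\int_0^te^{sG}DK\,ds ,
\]
and hence $\|E(t)K\|\le C\epsilon e^{-(\omega_1-\delta)t}$. We use this for the term $Kx(s)$. For the term $Bx([s])$ we use \eqref{eq:E1} on each sampling interval. As $\omega_2<\omega_1-\delta$, we obtain $\|\Lambda_D-\Lambda_0\|\le C\epsilon$. So $I-\Lambda_D$ is invertible when $\epsilon$ is small.
\end{proof}

\subsection{A contour estimate}
In this subsection and in Theorems~\ref{thm:c1} and \ref{thm:c2}, $G$ is an arbitrary generator and $\delta>0$ is arbitrary. The operator $D:\dom(G)\to X$ is bounded for the graph norm, $G+D$ is a generator, and
\begin{equation}\label{eq:bdd}
\|e^{tG}\|\le M_0,\qquad\|e^{t(G+D)}\|\le M\qquad\forall t\ge0,
\end{equation}
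where $M\ge2$. We keep the notation \eqref{eq:V} and write $R(\lambda):=R(\lambda,G)$. Unless stated otherwise, constants depend only on $M_0$ and $\delta$.

\begin{lemma}\label{lem:N}
Let $0<\sigma\le\eta$, and suppose that $\|DR(\lambda)\|\le1/2$ for $\lambda=\sigma+is$, $|s|\le\eta$. Define
\[
\Phi(s):=\frac1\lambda R(\lambda)\big(I-DR(\lambda)\big)^{-1}DR(\lambda),\qquad
J(t):=\frac1{2\pi}\int_{-\eta}^\eta\Big(1-\frac{s^2}{\eta^2}\Big)e^{ist}\Phi(s)\,ds .
\]
Then, for all $t\ge0$,
\[
\|V(t)\|\le\frac{CM}\eta+e^{\sigma t}\Big(\frac{CM\sigma}{\eta^2}+\frac C\eta+\|J(t)\|\Big).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $x$ and put $M':=M+M_0\le CM$. Define
\[
g_t(\lambda):=\int_0^te^{-\lambda s}V'(s)x\,ds\quad(\lambda\in\mathbb C),\qquad
g(\lambda):=\int_0^\infty e^{-\lambda s}V'(s)x\,ds\quad(\re\lambda>0).
\]
With $w(\lambda):=e^{\lambda t}(1+\lambda^2/\eta^2)/\lambda$, Cauchy's formula gives
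\[
V(t)x=\frac1{2\pi i}\oint_{|\lambda|=\eta}w(\lambda)g_t(\lambda)\,d\lambda .
\]
On the circle, $|1+\lambda^2/\eta^2|=2|\re\lambda|/\eta$. The number $M'/|\re\lambda|$ bounds $\|e^{\lambda t}g_t(\lambda)\|$ for $\re\lambda<0$, and it bounds $\|e^{\lambda t}(g_t-g)(\lambda)\|$ for $\re\lambda>0$. Hence $V(t)x$ differs by at most $2M'/\eta$ from the integral of $wg/(2\pi i)$ over the right semicircle.

We replace the semicircle by the polygon with vertices $-i\eta$, $\sigma-i\eta$, $\sigma+i\eta$, $i\eta$. This is allowed because $\|g(\lambda)\|\le M'/\re\lambda$ and $w(\pm i\eta)=0$, so that $wg$ stays bounded between the two paths near their endpoints. On the horizontal sides, $\|wg\|\le3M'e^{\sigma t}/\eta^2$.

On the vertical side, $g(\lambda)=(R(\lambda,G+D)-R(\lambda))x=\lambda\Phi(s)x$, which has norm at most $M_0/\sigma$. There $1+\lambda^2/\eta^2$ differs from $1-s^2/\eta^2$ by at most $2\sigma|\lambda|/\eta^2$. So this side contributes $e^{\sigma t}J(t)x$, up to an error of at most $M_0e^{\sigma t}/\eta$.
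\end{proof}

The inverse Fourier transform of $(1-s^2)_+$ is integrable. Consequently, for $v\in L^1\cap L^\infty(\mathbb R,X)$,
\begin{equation}\label{eq:Riesz}
\Big\|\int_{-\eta}^\eta\Big(1-\frac{s^2}{\eta^2}\Big)e^{ist}\mathcal Fv(s)\,ds\Big\|\le C\|v\|_\infty
\end{equation}
with an absolute constant. We shall build $v$ from the functions
\begin{equation}\label{eq:v0}
\Theta(r):=e^{-\sigma r}e^{rG},\qquad v_0(r):=e^{-\sigma r}D\int_0^re^{uG}x\,du\qquad(r\ge0),
\end{equation}
extended by zero to $r<0$, where $\|x\|=1$. Their Fourier transforms are $R(\lambda)$ and $DR(\lambda)x/\lambda$, with $\lambda=\sigma+is$. The integral in \eqref{eq:v0} has graph norm at most $C(1+r)$.

\subsection{Block systems}\label{sec:block}
The two main constructions have the following form. The space $X$ is the $\ell^2$-sum of $T(t)$-invariant blocks $Y_m$, $m\ge1$, and $\|T(t)\|=e^{-t}$. There are $b_m\in Y_m$ and $f_m\in Y_m^*$ of norm at most $2$ with $f_m(T(t)b_m)=0$ for all $t$. We extend $f_m$ by zero to the other blocks, and take one of the operators
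\begin{equation}\label{eq:B}
Bx=\sum_mf_m(x)b_m\qquad\text{or}\qquad Bx=f(x)b,\quad b:=\sum_m\kappa_mb_m,\quad f:=\sum_m\kappa_mf_m .
\end{equation}
In both cases $(A,B)$ is a damped pair.

In the first, \emph{diagonal}, case we put $\kappa_m:=1$. In the second, \emph{rank-one}, case the weights depend on the given function $h$. Decreasing $h$, we may assume that $h(M)\le(\log M)^{1/4}$. Choose integers $m_1<m_2<\cdots$ with $m_l\ge2^l$ and
\begin{equation}\label{eq:h}
h(M)\ge8^l\qquad\forall M\ge m_l .
\end{equation}
Put $\kappa_{m_l}:=2^{-l}$, and $\kappa_m:=0$ for all other $m$.

\begin{lemma}\label{lem:H}
Let $D\in\mathcal L(Y_m)$, extended by zero to the other blocks, have finite overshoot. Define
\[
H(D):=\sum_{j=0}^\infty2^{-j-1}\int_{j\tau}^{(j+1)\tau}f_m\big(T_D(t)b_m\big)\,dt .
\]
If $\kappa_m^2H(D)=1$, then $D$ is destabilizing.
\end{lemma}
\begin{proof}
In the diagonal case put $b:=b_m$. In both cases let
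\[
x^0:=\big(2I-T_D(\tau)\big)^{-1}S_D(\tau)b=\sum_{j=0}^\infty2^{-j-1}\int_{j\tau}^{(j+1)\tau}T_D(t)b\,dt .
\]
The unperturbed blocks do not contribute to $Bx^0$, so $Bx^0=\kappa_m^2H(D)b=b\ne0$. Therefore $x^0\ne0$ and $\Delta_Dx^0=T_D(\tau)x^0+S_D(\tau)b=2x^0$.
\end{proof}

In the constructions, constants may depend on $\tau$ but not on the block.

\section{General semigroups and relatively bounded perturbations}
The variation of parameter formula bounds $d(D)$ by $CM$ times the relative size of $D$. The next theorem gains a logarithm.

\begin{theorem}\label{thm:c1}
Assume \eqref{eq:bdd}. There are $c,C>0$ such that, if $0<\alpha\le\beta\le c$ and $\|Dx\|\le\alpha\|Gx\|+\beta\|x\|$ on $\dom(G)$, then
\[
d(D)\le C\Big(\frac{M\alpha}{\log(1/\alpha)}+\sqrt\alpha+\beta\Big).
\]
\end{theorem}
\begin{proof}
First let $\beta=\alpha$. We may assume that $\ell:=\log(1/\alpha)\ge1$. If $t\ge2\ell/\delta$, then
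\[
e^{-\delta t}\|V(t)\|\le CMte^{-\delta t}\le CMe^{-3\delta t/4}\le CM\alpha^{3/2}\le CM\alpha/\ell .
\]
Now fix $t\le2\ell/\delta$ and put
\[
\sigma:=\frac\ell{2(1+t)},\qquad\eta:=\frac\sigma{C_1\alpha},
\]
where $C_1$ is chosen below and $\alpha\le1/C_1$. Then $\eta\ge\sigma\ge(2+4/\delta)^{-1}$.

Take a Schwartz function $\chi$ with $\mathcal F\chi=1$ on $[-1,1]$. Set $\chi_\eta(r):=\eta\chi(\eta r)$ and $\Psi:=\chi_\eta*\Theta$. Integration by parts shows that $\Psi(r)$ maps $X$ into $\dom(G)$ and that
\[
G\Psi=(\chi_\eta'+\sigma\chi_\eta)*\Theta-\chi_\eta I .
\]
Since $\int\|\Theta(r)\|\,dr\le M_0/\sigma$, it follows that
\[
\int_{\mathbb R}\|D\Psi(r)\|\,dr\le C\alpha\Big(1+\frac{\eta+\sigma+1}\sigma\Big)\le\frac{C\alpha\eta}\sigma=\frac C{C_1},
\]
where $C$ does not depend on $C_1$. Fix $C_1$ so that the right-hand side is at most $1/2$.

For $|s|\le\eta$, the Fourier transform of $D\Psi$ equals $DR(\sigma+is)$. Hence Lemma~\ref{lem:N} applies. Moreover, on $[-\eta,\eta]$ the function $\Phi(\cdot)x$ agrees with the Fourier transform of
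\[
v:=\Theta*\sum_{j=0}^\infty(D\Psi)^{*j}*v_0 .
\]
The series converges in $L^1$ and in $L^\infty$, and $\|v\|_\infty\le C\|v_0\|_\infty\le C\alpha$. By \eqref{eq:Riesz}, $\|J(t)\|\le C\alpha$. We also have
\[
e^{\sigma t}\le\alpha^{-1/2},\qquad\frac\sigma\eta=C_1\alpha,\qquad\frac1\eta=\frac{2C_1\alpha(1+t)}\ell\le C\alpha .
\]
Lemma~\ref{lem:N} now gives $\|V(t)\|\le C(1+t)M\alpha/\ell+C\sqrt\alpha$. This proves the case $\beta=\alpha$.

In the general case, put $\nu:=\beta/\alpha$. Then $\|DR(\nu)\|\le(1+2M_0)\alpha$. On $\dom(G)$ we write
\[
D=D_1+D_2,\qquad D_1:=\nu DR(\nu),\qquad D_2:=-DR(\nu)G ,
\]
so that $\|D_1\|\le C\beta$ and $\|D_2x\|\le C\alpha\|Gx\|$. For small $\beta$, the bounded perturbation theorem gives
\[
\|e^{t(G+D_1)}\|\le M_0e^{\delta t/2},\qquad\|e^{t(G+D_1)}-e^{tG}\|\le C\beta te^{\delta t/2}.
\]
In particular, $d(D_1)\le C\beta$.

Apply the first case to the generator $G+D_1-(\delta/2)I$ and the perturbation $D_2$, with $\delta/2$ in place of $\delta$ and $C\alpha$ in place of $\alpha$. It shows that
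\[
V_1(t):=\int_0^te^{-\delta s/2}\big(e^{s(G+D)}-e^{s(G+D_1)}\big)\,ds
\]
satisfies $\|V_1(t)\|\le C(M\alpha/\ell+\sqrt\alpha)e^{\delta t/2}$. Integrating $\int_0^te^{\delta s/2}V_1'(s)\,ds$ by parts, we obtain $d(D)\le d(D_1)+C(M\alpha/\ell+\sqrt\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Let $c\le1$ and $G=A+K+\omega_1I$. Then \eqref{eq:bdd} holds, and $\|Dx\|\le\alpha\|Gx\|+\beta\|x\|$ with $\alpha=c(\log M)/M$ and $\beta=(1+\|K\|_{\mathcal L(X)}+\omega_1)c$. Since $\log M\le\sqrt M$, we have $\log(1/\alpha)\ge(\log M)/2$. For small $c$, Theorem~\ref{thm:c1} gives $d(D)\le C\sqrt c$, with $C$ independent of $c$. Also $\|D\|_{\mathcal L(X_1,X)}\le c$. Proposition~\ref{prop:red} completes the proof.
\end{proof}

For the converse we use a matrix of norm $O(\log M)$ whose exponential rises to height about $M$ at the first sampling instant and then decays. We place it at a frequency of order $M$.

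\begin{proof}[Proof of Theorem~\ref{thm:relsharp}]
Let $Y_m=\ell^2(\mathbb Z_+)$, with orthonormal basis $e_0,e_1,\dots$, and let $T(t)=e^{\mu_mt}I$ on $Y_m$. Put $b_m:=e_1$ and $f_m:=\langle\cdot,e_0\rangle$, and define $B$ by \eqref{eq:B}.

For $n\ge1$ and $|\zeta|\le1$, let $P$ be the orthogonal projection of $Y_m$ onto the span of $e_0,\dots,e_n$. Define $W$ by $We_k=e_{k+1}$ for $1\le k<n$, $We_n=\zeta e_0$, and $We_k=0$ otherwise. On $Y_m$ set
\[
D_\zeta:=\frac n\tau(2W-P),\qquad\text{so that}\quad\|D_\zeta\|\le\frac{3n}\tau .
\]
With $y=nt/\tau$,
\[
e^{tD_\zeta}=I-P+e^{-y}\sum_{k=0}^n\frac{(2y)^k}{k!}W^kP .
\]
Stirling's formula gives $e^{-y}y^k/k!\le C(k+1)^{-1/2}$ for all $y\ge0$. Hence
\begin{equation}\label{eq:gamma}
\|e^{tD_\zeta}\|\le C\gamma_n,\qquad\gamma_n:=2^n/\sqrt n ,
\end{equation}
and $D_\zeta$ has overshoot at most $C\gamma_n$.

We have $f_m(T_{D_\zeta}(t)b_m)=\zeta e^{\mu_mt}g(t)$, where $g(t):=e^{-y}(2y)^n/n!$. In particular, $H(D_\zeta)=\zeta H(D_1)$. The function $g$ satisfies
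\[
g(0)=0,\qquad g(\tau)\ge c\gamma_n,\qquad g(j\tau)=(je^{1-j})^ng(\tau)\le\frac2eg(\tau)\quad(j\ge2).
\]
Since $g^{(k)}(t)=\langle D_1^ke^{tD_1}e_1,e_0\rangle$, \eqref{eq:gamma} gives $|g'|+|g''|\le Cn^2\gamma_n$. Two integrations by parts on each sampling interval yield
\[
H(D_1)=\frac1{\mu_m}\sum_{j=1}^\infty2^{-j-1}e^{\mu_mj\tau}g(j\tau)+O\Big(\frac{n^2\gamma_n}{m^2}\Big).
\]
The sum has modulus at least $\frac14(1-2/e)e^{-\tau}g(\tau)$. Thus there is $c_0>0$ such that $|H(D_1)|\ge c_0\gamma_n/m$ whenever $m/n^2$ is large enough.

Let $m$ be large with $\kappa_m\ge1/m$, and let $n$ be the least positive integer with $c_0\kappa_m^2\gamma_n\ge m$. Then $2\le n\le C\log m$, so the last estimate applies. We can therefore choose $|\zeta|\le1$ with $\kappa_m^2H(D_\zeta)=1$. By Lemma~\ref{lem:H}, $D:=D_\zeta$ is destabilizing. Since $\gamma_n\le2\gamma_{n-1}$, its overshoot is at most $C_2m/\kappa_m^2$ for a constant $C_2\ge1$. Moreover,
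\[
\|Dx\|\le\frac{3n}{\tau|\mu_m|}\|Ax\|\le C\frac{\log m}m\|Ax\| .
\]
In the diagonal case, take $m=\lfloor M/C_2\rfloor$. In the rank-one case, take $m=m_l$ and $M=C_24^lm_l$. The relative bound is then at most $C4^l(\log M)/M$, and $C4^l\le h(M)$ for large $l$ by \eqref{eq:h}.
\end{proof}

\section{Type of the state space and resolvent-bounded perturbations}
We begin again with an estimate for integrated semigroups. The logarithm enters only at second order in $D$, which accounts for the square root in Theorem~\ref{thm:res}.

\begin{theorem}\label{thm:c2}
Assume \eqref{eq:bdd}, and let $\rho:=\sup_{s\in\mathbb R}\|DR(\delta+is)\|$. There are $c,C>0$ such that $\rho\le c$ implies
\[
d(D)\le C(\rho+\rho^2\log M).
\]
If, in addition, $X$ has nontrivial type, then $d(D)\le C\rho$, where $C$ may also depend on $X$.
\end{theorem}
\begin{proof}
We may assume that $0<\rho\le\min\{1/2,1/\delta\}$. Apply Lemma~\ref{lem:N} with $\sigma=\delta$ and $\eta=M/\rho$, and split
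\[
\Phi(s)=\frac1\lambda R(\lambda)DR(\lambda)+\frac1\lambda R(\lambda)\big(I-DR(\lambda)\big)^{-1}\big(DR(\lambda)\big)^2 .
\]
The first term, applied to a unit vector $x$, is the Fourier transform of $\Theta*v_0$. Since $\|Dy\|\le\rho\|(\delta I-G)y\|$ for $y\in\dom(G)$, we have $\|\Theta*v_0\|_\infty\le C\rho$. The second term has norm at most $C\rho^2/|\lambda|$. By \eqref{eq:Riesz},
\[
\|J(t)\|\le C(\rho+\rho^2\log\eta)\le C(\rho+\rho^2\log M).
\]
The other terms in Lemma~\ref{lem:N} are at most $C\rho e^{\delta t}$. This proves the first assertion.

Now let $X$ have nontrivial type, take $p$ from Bourgain's theorem, and let $\eta\ge\delta$ be arbitrary. The function
\[
k(s):=\Big(1-\frac{s^2}{\eta^2}\Big)_+\frac{e^{ist}}\lambda\big(I-DR(\lambda)\big)^{-1}DR(\lambda)x
\]
satisfies $\|k(s)\|\le2\rho/|\delta+is|$. Hence $\|k\|_{L^p}\le C\rho$, uniformly in $\eta$ and $t$. By Fubini's theorem,
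\[
2\pi J(t)x=\int_{\mathbb R}R(\delta+is)k(s)\,ds=\int_0^\infty e^{-\delta u}e^{uG}\mathcal Fk(u)\,du .
\]
H\"older's inequality and Bourgain's theorem give $\|J(t)\|\le C\rho$. Now let $\eta\to\infty$ in Lemma~\ref{lem:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Let $G=A+K+\omega_1I$, $\re\lambda=\delta$ and $\lambda':=\lambda+|a|$. Then
\[
DR(\lambda,G)=DR(\lambda',A)\big[I+\big((|a|+\omega_1)I+K\big)R(\lambda,G)\big].
\]
So the number $\rho$ in Theorem~\ref{thm:c2} is at most $C\rho(D)$. Also $\|D\|_{\mathcal L(X_1,X)}\le C\rho(D)$, because $D=DR(a,A)(aI-A)$. For small $c$, both assertions follow from Theorem~\ref{thm:c2} and Proposition~\ref{prop:red}.
\end{proof}

In the next construction, the perturbation joins the input to the output in two steps, through $N$ modes. The modes enter the continuous-time transfer function with the summable weights $|\lambda-\mu_n|^{-3}$. After sample and hold they enter with weights of order $1/n$, and their phases can be aligned.

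\begin{proof}[Proof of Theorem~\ref{thm:ressharp}]
\emph{Step 1: the nominal system.}
Let $Y_m$ be the $\ell^2$-sum of three copies of $L^2(\mathbb T,Z)$, with elements $x=(x_1,x_2,x_3)$, and let $T(t)x:=e^{-t}x(\cdot+t)$. The $\ell^2$-sum $X$ of these blocks is isometric to $L^2(\mathbb R,Z)$.

Choose $z_1,\dots,z_m$ as in \eqref{eq:l1}. Divide $\mathbb T$ into $m$ equal arcs $I_j$ with midpoints $\xi_j$. By \eqref{eq:l1} and the Hahn--Banach theorem, there are $z_j^*\in Z^*$ of norm at most $2$ with $z_j^*(z_n)=e^{-in\xi_j}$ for $1\le n\le m$. Put
\[
b_m:=\Big(\sum_{j=1}^m\mathbf 1_{I_j}z_j,\,0,\,0\Big),\qquad
f_m(x):=\sum_{j=1}^m\int_{I_j}z_j^*\big(x_3(\xi)\big)\,\frac{d\xi}{2\pi}.
\]
These satisfy the requirements of Section~\ref{sec:block}, and we define $B$ by \eqref{eq:B}.

Let $1\le n\le m/2$ and $s_n:=\sin(\pi n/m)/(\pi n/m)\in[2/\pi,1]$. The $n$th Fourier coefficient of the first component of $b_m$ is $(s_n/m)\sum_je^{-in\xi_j}z_j$. By \eqref{eq:l1}, its norm lies in $[s_n/2,1]$. Let $y_n^*\in Z^*$ be a unit functional that norms it, and let $y^*$ be a unit functional with $y^*(z_1)=1$. Define, in the block $Y_m$,
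\begin{align*}
\varphi_n(x)&:=y_n^*\big(\widehat{x_1}(n)\big),&u_n&:=(0,e^{in\xi}z_1,0),\\
\psi_n(x)&:=y^*\big(\widehat{x_2}(n)\big),&w_n&:=(0,0,e^{in\xi}z_n).
\end{align*}
Each of these has norm at most $1$ and is an eigenvector of $T(t)$ or $T(t)^*$ with eigenvalue $e^{\mu_nt}$. Since $f_m(w_n)=s_n$,
\[
p_n:=\varphi_n(b_m)f_m(w_n)\in[2/\pi^2,1].
\]

\emph{Step 2: the perturbation.}
For $N\le m/2$, $\epsilon>0$ and $|\theta_n|=1$, let
\[
Dx:=\epsilon\sum_{n=1}^N\big(\varphi_n(x)u_n+\theta_n\psi_n(x)w_n\big).
\]
Then $D$ commutes with $T(t)$, $D^2x=\epsilon^2\sum_n\theta_n\varphi_n(x)w_n$, and $D^3=0$. Hence
\begin{equation}\label{eq:imp}
T_D(t)=T(t)\Big(I+tD+\frac{t^2}2D^2\Big),\qquad
f_m\big(T_D(t)b_m\big)=\frac{\epsilon^2t^2}2\sum_{n=1}^N\theta_np_ne^{\mu_nt}.
\end{equation}
For $\re\mu<0$, put
\[
\Gamma(\mu):=\sum_{j=0}^\infty2^{-j-1}\int_{j\tau}^{(j+1)\tau}e^{\mu t}\,dt=\frac{Q(\mu)}\mu,\qquad Q(\mu):=\frac{e^{\mu\tau}-1}{2-e^{\mu\tau}} .
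\]
Differentiating twice and using \eqref{eq:imp}, we find
\begin{equation}\label{eq:HD}
H(D)=\frac{\epsilon^2}2\sum_{n=1}^N\theta_np_n\Gamma''(\mu_n).
\end{equation}
On the line $\re\mu=-1$, the functions $Q$ and $Q'$ are bounded, and
\[
|Q''(\mu)|=\Big|\frac{\tau^2e^{\mu\tau}(2+e^{\mu\tau})}{(2-e^{\mu\tau})^3}\Big|\ge\frac{\tau^2e^{-\tau}}{27}.
\]
Thus $|\Gamma''(\mu_n)|\ge c/n$ for all large $n$. Choose $\theta_n$ so that every term of \eqref{eq:HD} is nonnegative. Then $H(D)\ge c\epsilon^2\log N$ for large $N$. If $\kappa_m>0$, the equation $\kappa_m^2H(D)=1$ determines a value
\[
\epsilon\le\frac C{\kappa_m\sqrt{\log N}} ,
\]
for which $D$ is destabilizing by Lemma~\ref{lem:H}.

Given a large $M$, put $N:=\lfloor M^{1/5}\rfloor$. In the diagonal case take $m=2N$, so that $\epsilon\le C/\sqrt{\log M}$. In the rank-one case take $m=m_l$, where $l$ is the least index with $m_l\ge2N$. Then $l\to\infty$ as $M\to\infty$, and $m_{l-1}<2N\le M$. By \eqref{eq:h}, $h(M)\ge8^{l-1}$, and so
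\[
\epsilon\le\frac{C2^l}{\sqrt{\log M}}=o\Big(\frac{h(M)}{\sqrt{\log M}}\Big).
\]
In both cases $\epsilon\to0$ as $M\to\infty$.

\emph{Step 3: proof of \eqref{eq:weak}.}
For unit vectors $x\in X$ and $x^*\in X^*$,
\[
x^*(DT(s)x)=\epsilon e^{-s}\sum_{n=1}^N\big(\varphi_n(x)x^*(u_n)+\theta_n\psi_n(x)x^*(w_n)\big)e^{ins}.
\]
We have $|\varphi_n(x)|\le1$ and $|x^*(w_n)|\le1$. The scalar Bessel inequality gives $\sum_n|\psi_n(x)|^2\le1$. Since $\|\sum_na_nu_n\|^2=\sum_n|a_n|^2$ for all scalars $a_n$, we also have $\sum_n|x^*(u_n)|^2\le1$. The trigonometric polynomial above therefore has norm at most $2$ in $L^2(\mathbb T)$. It follows that
\[
\int_0^\infty|x^*(DT(s)x)|\,ds\le C\epsilon .
\]
For $\re\lambda\ge0$, this integral dominates $|x^*(DR(\lambda,A)x)|$. Together with the bounds on $\epsilon$, this proves \eqref{eq:weak} in both cases.

\emph{Step 4: proof of \eqref{eq:both}.}
For $\epsilon\le1$ we have $\|D\|\le2N$, so \eqref{eq:imp} gives
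\begin{equation}\label{eq:TD}
\|T_D(t)\|\le CN^2e^{-3t/4}.
\end{equation}
In the diagonal case, $T_{D+B}(t)$ equals $T(t)+\int_0^tT(t-s)BT(s)\,ds$ on the blocks other than $Y_m$, and so is bounded there by $Ce^{-t/2}$. On $Y_m$ we have $B=f(\cdot)b$ with $f:=f_m$ and $b:=b_m$. In both cases it thus remains to bound the solution of
\[
x(t)=T_D(t)x^0+\int_0^tT_D(t-s)b\,y(s)\,ds,\qquad y(t):=f(x(t)).
\]
The scalar function $y$ satisfies $y=f(T_D(\cdot)x^0)+k*y$, where $k(t):=\kappa_m^2f_m(T_D(t)b_m)$. By \eqref{eq:imp}, the Laplace transform of $k$ is bounded on $\re\lambda=-1/2$ by
\[
\epsilon^2\sum_{n=1}^N|\lambda-\mu_n|^{-3}\le C\epsilon^2\le\frac12
\]
for large $M$. By Plancherel's theorem, convolution with $e^{t/2}k(t)$ has norm at most $1/2$ on $L^2(0,t_1)$ for every $t_1>0$. With \eqref{eq:TD}, this gives $\|e^{t/2}y\|_{L^2(0,\infty)}\le CN^2\|x^0\|$. The Cauchy--Schwarz inequality then yields $\|x(t)\|\le CN^4e^{-t/2}\|x^0\|$. Since $CN^4\le M$ for large $M$, \eqref{eq:both} follows.
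\end{proof}

\section{Examples}
The first example shows that the aliasing effect occurs on a scalar Lebesgue space. Together with Theorem~\ref{thm:res}(b), it shows that on $L^p(\mathbb R)$, $1\le p<\infty$, a threshold for $\rho(D)$ independent of $M$ exists for every system satisfying Assumption~\ref{as} exactly when $p>1$.

\begin{example}[Transport on $L^1$ with one input and one output]
Let $X$ be the $\ell^1$-sum of copies of $L^1(\mathbb T)$ indexed by $j\in\mathbb Z$. This space is isometric to $L^1(\mathbb R)$. Let $T(t)x:=e^{-t}x(\cdot+t)$.

An even nonnegative sequence that tends to zero and is convex on $\mathbb Z_+$ is the sequence of Fourier coefficients of an integrable function \cite[Theorem I.4.1]{Ka}. So there is $b\in X$, supported in the component $j=0$, with Fourier coefficients $p_n:=1/\log\log(|n|+16)$. Put $f(x):=\sum_{n\ge1}\widehat{x_n}(n)$ and $B:=f(\cdot)b$. Then $(A,B)$ is a damped pair.

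For large $M$, set $N:=\lfloor M^{1/5}\rfloor$, $L:=\lceil\log N\rceil$, $\nu:=\sqrt{\log L}$ and $j(n):=-1-(n\bmod L)$. Let $u_n$ and $w_n$ be the function $e^{in\xi}$ placed in the components $j(n)$ and $n$, respectively. Define $D:=\epsilon(\nu^{-1}D_1+\nu D_2)$, where
\[
D_1x:=\sum_{n=1}^N\widehat{x_0}(n)u_n,\qquad D_2x:=\sum_{n=1}^N\theta_n\widehat{x_{j(n)}}(n)w_n .
\]
Then \eqref{eq:imp} and \eqref{eq:HD} hold with $f,b$ in place of $f_m,b_m$. As in Step~2, suitable unimodular $\theta_n$ and a value $\epsilon^2\le C(\log\log N)/\log N$ give $H(D)=1$. The proof of Lemma~\ref{lem:H} shows that $D$ is destabilizing.

Let $\re\lambda\ge0$. Bounding the $L^1$-norm of each component by its $L^2$-norm, we get
\[
\|D_1R(\lambda,A)\|\le\sum_{r=0}^{L-1}\Big(\sum_{n\in r+L\mathbb Z}\frac1{|\lambda-\mu_n|^2}\Big)^{1/2}
\le\sum_{r=0}^{L-1}\frac C{1+\operatorname{dist}(\im\lambda,r+L\mathbb Z)}\le C\log L .
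\]
Moreover,
\[
\|D_2R(\lambda,A)\|\le\max_r\sum_{\substack{n\in r+L\mathbb Z\\1\le n\le N}}\frac1{|\lambda-\mu_n|}\le C\Big(1+\frac{\log N}L\Big)\le C .
\]
Therefore
\[
\rho(D)\le C\epsilon\nu\le C\,\frac{\log\log M}{\sqrt{\log M}} .
\]
Since $\|D\|\le2N$ for large $M$, Step~4 applies without change and gives \eqref{eq:both}.
\end{example}

For relatively bounded perturbations, the comparison between the two loops can go the other way.

\begin{example}[Sampling can improve robustness]
Take the damped pair from the proof of Theorem~\ref{thm:relsharp}, with diagonal $B$. Its continuous-time loop is exponentially stable, since $BT(t)B=0$. On $Y_m$, let $D:=4\langle\cdot,e_1\rangle e_0$. Then $\|T_D(t)\|\le(1+4t)e^{-t}$, so $D$ has overshoot at most $4$. Also $\|Dx\|\le(4/m)\|Ax\|$. By Theorem~\ref{thm:rel}, for each $\tau>0$ the perturbed sampled-data system is exponentially stable once $m$ is large.

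However, $A+D+B$ has the eigenvector $2e_0+e_1\in Y_m$, with eigenvalue $1+im$. The continuous-time loop is thus unstable for every $m$, and Theorem~\ref{thm:rel} has no analogue for it.
\end{example}

\section{Concluding remarks}
Under Assumption~\ref{as}, we have found the worst-case order of the stability margin for perturbations of overshoot at most $M$. It is $(\log M)/M$ for the relative bound, and this order already occurs on Hilbert spaces. It is $(\log M)^{-1/2}$ for the resolvent bound, and this loss disappears on spaces of nontrivial type.

The exact orders are attained with infinitely many inputs and outputs. With one input and one output, our examples attain them up to an arbitrarily slowly growing factor, and for the relative bound only along a sequence of values of $M$. We have not determined whether the factor $\log\log M$ is needed on $L^1(\mathbb R)$, and we have not treated unbounded control operators.

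\end{document}
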